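# Uncontrollable modes and optimal terminal errors for semi-discrete stochastic parabolic operators with rough diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the terminal state of a controlled stochastic parabolic equation can be made after finite-difference discretization, with mesh size $h$, on a cube of dimension $n\ge2$. For small control regions, we construct mesh-dependent diffusion coefficients with exactly uncontrollable modes far below the checkerboard level $h^{-2}$. The examples use no lower order terms if $n\geq3$, and very small time-dependent ones if $n=2$. A new Carleman estimate shows that they have the right order. For the modulus of continuity $r\ell(r)$, where $\ell$ satisfies a doubling condition and lies between a large constant and a small multiple of $\log(1/r)$, the best terminal error guaranteed at bounded cost is $\exp(-Th^{-2}e^{-c\ell(h)})$, up to the value of $c$. For coefficients within $h^\alpha$ of $1$, with $0<\alpha<1/2$, it is $\exp(-Th^{-4\alpha+o(1)})$. In particular, for small control regions, the $\phi$-null controllability theorem of Lecaros, Pérez and Prado survives such errors exactly when $\alpha\ge1/4$.

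## 1. Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space carrying a real Brownian motion $B$ and its augmented natural filtration. All processes are progressively measurable. Fix $n\ge2$, $T>0$, $G=(0,1)^n$ and a nonempty open set $G_0\subset G$. Tang and Zhang [17] proved null controllability for stochastic parabolic equations with a localized control in the drift and a second control in the noise. We are concerned with what remains of this property after discretization in space.

Let $h=1/(N+1)$ and $\mathcal M=G\cap h\mathbb Z^n$. Let $\mathcal M_i^*$ be the set of points $x\pm\frac h2e_i$ with $x\in\mathcal M$. Functions on $\mathcal M$ are extended by zero to $\partial G$. With $\tau_{\pm i}u(x)=u(x\pm\frac h2e_i)$, set
$$A_i=\tfrac12(\tau_{+i}+\tau_{-i}),\qquad D_i=\tfrac1h(\tau_{+i}-\tau_{-i}),\qquad \mathcal A=\sum_iD_i(\gamma_iD_i\,\cdot\,).$$
The product rule reads $D_i(uv)=D_iu\,A_iv+A_iu\,D_iv$. An integral over a mesh is $h^n$ times the sum. It defines $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and the spaces $L^p_h$.

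The system studied by Lecaros, Pérez and Prado [8] is
$$dy-\mathcal Ay\,dt=\Big(\sum_iA_iD_i(a_{1i}y)+a_2y+\mathbf 1_{G_0}u\Big)dt+(a_3y+v)\,dB,\qquad y(0)=y_0. \tag{1.1}$$
Fix $n^*>2$ if $n=2$ and $n^*\ge n$ if $n\ge3$. For a fixed $M_0>0$, we assume that almost everywhere in $(0,T)\times\Omega$
$$\sum_i\|a_{1i}\|_{L_h^\infty}+\|a_2\|_{L_h^{n^*}}+\|a_3\|_{L_h^\infty}\le M_0. \tag{1.2}$$
The adjoint equation is
$$dz+\mathcal Az\,dt=\Big(\sum_ia_{1i}A_iD_iz-a_2z-a_3Z\Big)dt+Z\,dB, \tag{1.3}$$
and Itô's formula gives, for square integrable controls,
$$\mathbb E\langle y(T),z(T)\rangle-\mathbb E\langle y_0,z(0)\rangle=\mathbb E\int_0^T\big(\langle u,\mathbf 1_{G_0}z\rangle+\langle v,Z\rangle\big)dt. \tag{1.4}$$

**Definition 1.** A family of systems (1.1)–(1.2) is *$\phi$-null controllable* if there are $C,h_0>0$ such that, for each member with $h\le h_0$ and each $y_0$, some controls satisfy
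$$\mathbb E\int_0^T(\|u\|^2+\|v\|^2)\,dt\le C\,\mathbb E\|y_0\|^2,\qquad \mathbb E\|y(T)\|^2\le C\phi(h)\,\mathbb E\|y_0\|^2. \tag{1.5}$$

**Definition 2.** An *uncontrollable mode of rate $\mu$* is a deterministic function $\Psi(t,x)$ with the following properties: it vanishes on $G_0\cap\mathcal M$, $\Psi(0)\neq0$, $\|\Psi(t)\|\le2\|\Psi(0)\|$ for all $t$, and $(z,Z)=(e^{\mu t}\Psi,0)$ solves (1.3).

If such a mode exists and $y_0=\Psi(0)$, then (1.4) gives, for all controls and every $a_3$,
$$\mathbb E\|y(T)\|^2\ge\tfrac14e^{-2\mu T}\|y_0\|^2. \tag{1.6}$$

For Lipschitz $\gamma$, [8, Theorem 3.2] states $\phi$-null controllability whenever
$$\liminf_{h\to0}\phi(h)e^{\kappa/h}>0\quad\text{for every }\kappa>0. \tag{1.7}$$
The deterministic counterpart is due to Boyer and Le Rousseau [2], and a semilinear stochastic version is in [9]. For autonomous deterministic equations with regular coefficients, Boyer, Hubert and Le Rousseau [1] reach $e^{-c/h^2}$. Lü and Wang have recently treated fully discrete schemes [10] and obtained exact uniform null controllability in dimension one [11].

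The obstruction used in [8] is Kavian's checkerboard eigenfunction, which is supported on a diagonal of the square (see [18]). Its rate is $4/h^2$. We know of no earlier uncontrollable modes of rate $o(h^{-2})$ in a class of diffusion coefficients for which $\phi$-null controllability holds. We construct such modes and show that they govern the terminal error.

Call $\ell:(0,1]\to[1,\infty)$ *admissible* if $\ell$ is nonincreasing, $r\ell(r)$ is nondecreasing, and $\ell(r^2)\le4\ell(r)$. Fix $\gamma_0\ge2$. For $\eta\ge0$, let $\Gamma_h(\ell,\eta)$ be the set of coefficients $\gamma_i:\mathcal M_i^*\to[\gamma_0^{-1},\gamma_0]$ for which there are $\bar\gamma_i:\overline G\to[\gamma_0^{-1},\gamma_0]$ with
$$|\bar\gamma_i(x)-\bar\gamma_i(x')|\le r\ell(r)\ \text{ if }|x-x'|\le r\le1,\qquad |\gamma_i-\bar\gamma_i|\le\eta\ \text{ on }\mathcal M_i^*.$$
Lipschitz coefficients correspond to constant $\ell$ and $\eta=0$. Our main result is the following.

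**Theorem 1.1.** *Let $x^*\in(0,1)^2$. There are $r_0,c_*,\ell_*,C>0$, depending only on $x^*$, such that the following holds when*
$$G_0\subset\{x\in G:\ |x_1-x_1^*|<r_0,\ |x_2-x_2^*|<r_0\}. \tag{1.8}$$

*(a) Let $\ell$ be admissible, with $\sup\ell>\ell_*$. For every small $h$, some system with $\gamma\in\Gamma_h(\ell,0)$ has an uncontrollable mode of rate*
$$\mu\le\max\{h^{-2}e^{-c_*\ell(h)},\,h^{-1/2}\}.$$

*(b) Let $0<\alpha<1/2$. For every small $h$, some system with $|\gamma_i-1|\le h^\alpha$ has an uncontrollable mode of rate*
$$\mu\le Ch^{-4\alpha}\log^6(1/h).$$

*(c) Let $n\ge3$, let $\ell$ be admissible and unbounded, and let $0\le\tilde\ell(r)=o(\ell(r))$ as $r\to0$. There are a single $\gamma$ on $\overline G$, with modulus $r\ell(r)$ and values in $[1/2,2]$, and a sequence $h_j\to0$, such that the system with mesh size $h_j$ has an uncontrollable mode of rate at most $\max\{h_j^{-2}e^{-\tilde\ell(h_j)},h_j^{-1/2}\}$.*

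*In all cases $\gamma_i=1$ for $i\ne2$. If $n\ge3$, then $a_{1i}=a_2=0$ and the mode is an eigenfunction of $-\mathcal A$. If $n=2$, then $a_{1i}$ and $a_2$ are deterministic, depend on time, and are bounded by $h^{10}$.*

Some restriction on $G_0$ is necessary. If $G_0$ contains two consecutive full layers of the mesh, a solution of (1.3) with $Z=0$ that vanishes on $G_0$ vanishes everywhere. The converse estimate needs no such restriction.

**Theorem 1.2.** *There is $C_*=C_*(n,G_0,\gamma_0)$ with the following property. Let $\ell$ be admissible, with $\limsup_{r\to0}\ell(r)/\log(1/r)<1/C_*$, and put $h_*=\max\{h,\eta^2\}$. There are $C,h_0>0$, independent of $h$ and $\eta$, such that for $h_*\le h_0$ every system (1.1)–(1.2) with $\gamma\in\Gamma_h(\ell,\eta)$ admits controls satisfying (1.5) with*
$$\phi=\exp\big(-Th_*^{-2}e^{-C_*\ell(h_*)}\big).$$

Under (1.8), the two theorems compare as follows.

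| Class of coefficients | $\phi=e^{-TX}$ is attained with $X$ equal to | A mode exists with rate at most |
|---|---|---|
| Lipschitz constant $L>\max\{1,\ell_*\}$ | $h^{-2}e^{-C_*L}$ | $h^{-2}e^{-c_*L}$ |
| $\ell(r)=\log^\beta(e/r)$, $0<\beta<1$ | $h^{-2}e^{-C_*\log^\beta(e/h)}$ | $h^{-2}e^{-c_*\log^\beta(e/h)}$ |
| $\ell(r)=1+L\log(e/r)$ | $c\,h^{-2+C_*L}$, if $L<1/C_*$ | $\max\{h^{-2+c_*L},h^{-1/2}\}$ |
| Within $h^\alpha$ of $1$, $0<\alpha<1/2$ | $c\,h^{-4\alpha}$ | $Ch^{-4\alpha}\log^6(1/h)$ |

The function $\exp(-h^{-\theta})$ satisfies (1.7) for every $\theta<1$. The table and (1.6) therefore give the following.

**Corollary 1.3.** *Assume (1.8), and let $\alpha,L>0$. The family $|\gamma_i-1|\le h^\alpha$ is $\phi$-null controllable for all $\phi$ satisfying (1.7) if and only if $\alpha\ge1/4$. The family $\Gamma_h(1+L\log(e/r),0)$ has this property if $L<1/C_*$, and does not have it if $L>1/c_*$.*

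Part (c), with $\tilde\ell=\sqrt\ell$, shows that for $n\geq3$ the rate $e^{-c/h^2}$ is lost for a fixed coefficient as soon as $\ell$ is unbounded, however slowly it grows.

**Remark 1.4.** As printed in [8], the quantity $\operatorname{reg}(\gamma)$ contains only the derivatives $\partial_i\gamma_i$. It stays bounded in example (b), where $\gamma_2$ is a function of $x_1$ up to a term with Lipschitz norm $O(h^{10})$. Statements that are uniform in $\operatorname{reg}(\gamma)$ must therefore be read with all first derivatives included.

Our construction uses the device of Pliś [16], Miller [14] and Mandache [12]: separated solutions take turns in dominating while a coefficient oscillates. Filonov [4] obtained a compactly supported eigenfunction in this way, and the absorption of errors into lower order terms is also found in Meshkov [13]. A continuous solution needs infinitely many such steps in order to vanish, and this is impossible for elliptic equations with log-Lipschitz coefficients (see [6]). On the lattice it is enough to reach the frequency $1/h$, where an interpolation argument produces exact vanishing.

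The Carleman estimate follows the scheme of [5, 2, 8]. We smooth the coefficients at the scale of the frequency, as Jeznach [6] does for elliptic equations. It is known that a continuous Carleman estimate with parameter $s$ tolerates errors of size $s^{-1/2}$ in the principal part (see [10, Section 1.3]). Part (b) shows that the resulting loss is real.

Section 2 contains the Carleman estimate, and Section 3 derives Theorem 1.2 from it. Section 4, which is independent of both, proves Theorem 1.1. The longer computations are in Appendices A–C.

## 2. A semi-discrete Carleman estimate for rough coefficients

Let $\mathbb T=(\mathbb R/2\mathbb Z)^n$ and $\mathbb T_h=h\mathbb Z^n/2\mathbb Z^n$. Extend solutions and source terms oddly in each variable, and extend $\gamma_i,\bar\gamma_i$ evenly. On edges contained in a reflecting hyperplane, put $\gamma_i=\bar\gamma_i$. The equations then hold on $\mathbb T_h$, and the modulus of $\bar\gamma_i$ is unchanged.

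In this section, integrals are taken over $\mathbb T_h$ or its translates. Constants depend only on $n,G_0,\gamma_0$.

**Weight functions.** Fix balls $G_1\Subset G_2\Subset G_0$. Choose $\psi\in C^\infty(\mathbb T;[0,1])$ with no critical point outside $G_1$. As in [5], it is obtained by moving the critical points of a Morse function into $G_1$. For an interval $I$ with midpoint $t_*$ and length $\tau$, set
$$\Phi=se^{\lambda\psi(x)}-\theta(t),\qquad \theta=\frac{s^2(t-t_*)^2}{\tau},\qquad \sigma=s\lambda e^{\lambda\psi},\qquad \sigma_*=s\lambda e^\lambda.$$
Write $\|f\|_\Phi^2=\mathbb E\int_I\int e^{2\Phi}f^2\,dt$ and $\|Dz\|_\Phi^2=\sum_i\|D_iz\|_\Phi^2$.

**Theorem 2.1.** *There are $C_0,C\ge1$ with the following property. Let $\gamma\in\Gamma_h(\ell,\eta)$, $s\ge1$, $\lambda=C_0\ell(1/s)$, and suppose that*
$$e^{10\lambda}\le s\le e^{-10\lambda}/h_*,\qquad \tau\ge1/s. \tag{2.1}$$
*If $dz+\mathcal Az\,dt=f\,dt+H\,dB$ on $I\times\mathbb T_h$, with $f,H$ square integrable, and $z$ vanishes at both ends of $I$, then*
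$$s^3\|z\|_\Phi^2+s^{1/2}\|Dz\|_\Phi^2\le C\big(\|f\|_\Phi^2+s^4\|H\|_\Phi^2+s^4\|\mathbf 1_{G_0}z\|_\Phi^2\big). \tag{2.2}$$

*Proof.* Write $\ell_s=\ell(1/s)$. Condition (2.1) implies
$$h\sigma_*\le1/\lambda,\quad \sigma\ge s\lambda\ge\lambda^2,\quad \sigma_*\le se^{2\lambda}\le s^{6/5},\quad |\theta'|\le s^2,\quad 0\le\theta''\le2s^3. \tag{2.3}$$
Let $g_i$ be a mollification of $\bar\gamma_i$ at scale $1/s$. Then
$$|g_i-\bar\gamma_i|\le\ell_s/s,\qquad|\nabla g_i|\le C\ell_s,\qquad|\nabla^2g_i|\le C\ell_ss. \tag{2.4}$$
We first treat $\mathcal A^g=\sum_iD_i(g_iD_i\,\cdot\,)$ and then return to $\mathcal A$.

### 2.1. The conjugated operator

Define smooth functions on $\mathbb T$ by
$$c_i=g_i\cosh(hD_i\Phi),\qquad b_i=h^{-1}g_i\sinh(hD_i\Phi),\qquad q=2h^{-2}\sum_iA_i(c_i-g_i).$$
For a function $b$, let
$$N_j[b]w=-h^{-1}\big(\tau_{+j}b\;\tau_{+j}^2w-\tau_{-j}b\;\tau_{-j}^2w\big)=-2A_j(bD_jw)-(D_jb)w.$$
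Splitting the exponentials into their even and odd parts gives $e^\Phi\mathcal A^ge^{-\Phi}+\theta'=\mathcal S+\mathcal N$, where
$$\mathcal S=\sum_iD_i(c_iD_i\,\cdot\,)+q+\theta',\qquad \mathcal N=\sum_jN_j[b_j].$$
The operator $\mathcal S$ is symmetric and $\mathcal N$ is antisymmetric.

Suppose that $d\tilde z+\mathcal A^g\tilde z\,dt=\tilde f\,dt+\tilde H\,dB$, with $\tilde z=0$ at both ends of $I$. Then $w=e^\Phi\tilde z$ solves
$$dw+(\mathcal S+\mathcal N)w\,dt=e^\Phi\tilde f\,dt+e^\Phi\tilde H\,dB.$$
Apply Itô's formula to $\langle\mathcal Sw,w\rangle$. As a quadratic form, $\mathcal S\le C\sigma_*^2$. Young's inequality thus yields
$$\mathbb E\int_I\big(\|\mathcal Sw\|^2+2\langle\mathcal Sw,\mathcal Nw\rangle-\theta''\|w\|^2\big)dt\le\|\tilde f\|_\Phi^2+C\sigma_*^2\|\tilde H\|_\Phi^2. \tag{2.5}$$

### 2.2. The cross-product

The next lemma is proved in Appendix B. What matters is that $\lambda$ only has to be linear in $\ell_s$.

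**Lemma 2.2.** *If $C_0$ is large enough, then, with $c,C>0$ independent of $C_0$,*
$$\|\mathcal Sw\|^2+2\langle\mathcal Sw,\mathcal Nw\rangle-\theta''\|w\|^2\ge c\lambda\int\sigma^3w^2-C\lambda\int_{G_2}\sigma^3w^2.$$

Together with (2.5), this gives
$$s^3\|\tilde z\|_\Phi^2\le C\big(\|\tilde f\|_\Phi^2+\sigma_*^2\|\tilde H\|_\Phi^2+\sigma_*^3\|\mathbf 1_{G_2}\tilde z\|_\Phi^2\big). \tag{2.6}$$

### 2.3. Return to the original coefficients

Itô's formula for $\int e^{2\Phi}z^2$ gives
$$\mathbb E\int_I\Big(2\sum_i\int\gamma_iD_iz\,D_i(e^{2\Phi}z)+\int e^{2\Phi}(H^2+2zf-2\theta'z^2)\Big)dt=0.$$
We have $A_ie^{2\Phi}\asymp e^{2\Phi}$ and $|D_ie^{2\Phi}|\le C\sigma_*e^{2\Phi}$. The product rule and Young's inequality then imply
$$\|Dz\|_\Phi\le C\sigma_*\|z\|_\Phi+C\sigma_*^{-1}\|f\|_\Phi. \tag{2.7}$$

Let $J$ be the average over the lattice translations $y$ with $|y|_\infty\le\rho$, where $\rho=c'/\sigma_*$ and $c'\le1$. The weight $e^\Phi$ varies by a bounded factor over such distances, so $\|z-Jz\|_\Phi\le C\rho\|Dz\|_\Phi$. Fix $c'$ so small that (2.7) gives
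$$\|z\|_\Phi\le2\|Jz\|_\Phi+C\sigma_*^{-2}\|f\|_\Phi. \tag{2.8}$$
If $C_0$ is large, then $\rho\ge h$ by (2.3), and $G_2+[-\rho,\rho]^n\subset G_0$.

The kernel $k_i$ of $D_iJ$ satisfies $\sum|k_i|\le C/\rho$. For $v=D_iz$ we have
$$\big(D_i(g_iJv)-JD_i(\gamma_iv)\big)(x)=(D_ig_i\,A_iJv)(x)+\sum_yk_i(x-y)\big(A_ig_i(x)-\gamma_i(y)\big)v(y).$$
By (2.4), the difference of coefficients in the sum is at most $C\ell_s/s+\eta$. Hence
$$\|\mathcal A^gJz-J\mathcal Az\|_\Phi\le C\sigma_*(\ell_s/s+\eta)\|Dz\|_\Phi.$$
Apply (2.6) to $\tilde z=Jz$, and use (2.7) and (2.8). This gives
$$s^3\|z\|_\Phi^2\le C\big(\|f\|_\Phi^2+\sigma_*^2\|H\|_\Phi^2+\sigma_*^3\|\mathbf 1_{G_0}z\|_\Phi^2\big)+C\sigma_*^4(\ell_s/s+\eta)^2\|z\|_\Phi^2.$$
By (2.1), the last coefficient is at most
$$Cs^3e^{8\lambda}(\ell_s^2/s+s\eta^2)\le Cs^3\lambda^2e^{-2\lambda}.$$
It is absorbed when $C_0$ is large. The gradient term in (2.2) follows from (2.7) and $\sigma_*\le s^{6/5}$. ∎

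## 3. Observability and controllability

Take $C_*=20C_0+3$, and let $\ell$ be as in Theorem 1.2. In this section constants may also depend on $T$, $M_0$ and $\ell$.

### 3.1. Observability of the backward equation

For a solution of (1.3), put
$$X(t)=\mathbb E\|z(t)\|^2,\qquad \mathcal O(I)=\mathbb E\int_I\big(\|\mathbf 1_{G_0}z\|^2+\|Z\|^2\big)dt.$$

**Theorem 3.1.** *Under the hypotheses of Theorem 1.2, and with the same $\phi$,*
$$X(0)\le C\big(\mathcal O((0,T))+\phi X(T)\big).$$

*Proof.* For $v$ vanishing on $\partial G$, the discrete Sobolev inequality [8, Theorem 1.5] states that $\|v\|_{L^p_h}\le C(\|v\|+\sum_i\|D_iv\|)$. Here $p=2n/(n-2)$ if $n\ge3$, and $2\le p<\infty$ if $n=2$. By Hölder's inequality,
$$\|a_2v\|\le C\Big(\|v\|+\sum_i\|D_iv\|\Big). \tag{3.1}$$
Itô's formula and (3.1) give $X'\ge-CX$. Thus $X(t)\le CX(t')$ for $t\le t'$.

Put $S=h_*^{-1}e^{-10C_0\ell(h_*)}$, which tends to infinity as $h_*\to0$. By the hypothesis on $\ell$ and its monotonicity, the first condition in (2.1) holds for all $s\in[\bar s,S]$, where $\bar s$ is a large constant.

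Let $I=(t',t'')\subset(0,T)$ have length $\tau\ge1/s$. Choose $\zeta\in C_c^\infty(I;[0,1])$ with $\zeta=1$ for $|t-t_*|\le\tau/4$ and $|\zeta'|\le C/\tau$. Apply Theorem 2.1 to $\zeta z$. Using (3.1) for $e^\Phi z$ on each reflected cube, the terms containing $a_{1i}$ and $a_2$ contribute at most
$$C\big(\sigma_*^2\|\zeta z\|_\Phi^2+\|\zeta Dz\|_\Phi^2\big).$$
They are absorbed if $\bar s$ is large.

We have $\Phi\le s^{11/10}$ everywhere and $\Phi\le s^{11/10}-s^2\tau/16$ on the support of $\zeta'$. Also $\Phi\ge0$ and $\zeta=1$ for $|t-t_*|\le1/(4s)$. After enlarging $\bar s$, we obtain
$$e^{-s^{5/4}}X(t')\le\mathcal O(I)+e^{-s^2\tau/8}X(t''). \tag{3.2}$$

We now telescope, as in Miller's form [15] of the Lebeau–Robbiano method [7]. Let $s_j=2^{j-k}S$ for $0\le j\le k$, with $\bar s\le s_0<2\bar s$. Put $t_0=0$, $t_{j+1}=t_j+s_j^{-1/2}$ for $j<k$, and $t_{k+1}=T$. For large $\bar s$ we have $t_k\le T/2$ and $s_j^{3/2}/8\ge(2s_j)^{5/4}$. Summing (3.2) over the intervals $(t_j,t_{j+1})$, with $s=s_j$, gives
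$$e^{-s_0^{5/4}}X(0)\le\mathcal O((0,T))+e^{-S^2T/16}X(T).$$
Since $\ell\ge1$, we have $S^2/16\ge h_*^{-2}e^{-C_*\ell(h_*)}$. ∎

### 3.2. Controllability of the forward equation

*Proof of Theorem 1.2.* By Theorem 3.1, the linear form
$$\big(\mathbf 1_{G_0}z,\ Z,\ \sqrt\phi\,z(T)\big)\longmapsto-\mathbb E\langle y_0,z(0)\rangle$$
is well defined, with squared norm at most $C\,\mathbb E\|y_0\|^2$. By the Riesz theorem it is represented by a triple $(u,v,\xi)$ with the same bound, where $u,v$ are progressively measurable and $\xi$ is $\mathcal F_T$-measurable. Since $z(T)$ is arbitrary, (1.4) gives $y(T)=-\sqrt\phi\,\xi$. ∎

## 4. Construction of uncontrollable modes

The notation introduced in Sections 2 and 3 is not used here. Let $d=\min\{x_1^*,1-x_1^*,x_2^*,1-x_2^*\}$. All three examples come from one statement, in which $\varepsilon$ is the amplitude of the oscillation of the coefficient, $\rho$ is its length scale, and $K$ is the starting frequency.

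**Proposition 4.1.** *There are $r_0=r_0(d)>0$ and an absolute constant $B_0$ with the following property. Assume (1.8). Let $\beta>0$ and $0\le b<b+\delta\le d/2$, with $b=0$ if $n=2$. Let $\gamma^\flat:\overline G\to[1/2,2]$ depend on at most the first three variables and equal $1$ for $b\le x_1\le1-b$. Let $h$ be small in terms of $n,d,\beta,\delta$. Suppose that the positive numbers $\varepsilon,\rho,K$ satisfy*
$$\varepsilon,\rho\le h^\beta,\qquad\rho\in h\mathbb N,\qquad K\varepsilon\rho\ge\log^2\frac1h,\qquad\log4\le\log\frac1{hK}\le\frac{\delta\varepsilon}{20\rho}. \tag{4.1}$$
*Then there is a function $\Theta$ of at most the first three variables, vanishing unless $x_1$ or $1-x_1$ lies in $(b,b+\delta)$, with*
$$|\Theta|\le B_0\varepsilon,\qquad\operatorname{Lip}\Theta\le B_0\varepsilon/\rho,$$
*such that the system with $\gamma_2=\gamma^\flat+\Theta$, and $\gamma_i=1$ for $i\neq2$, has an uncontrollable mode of rate at most $K^2$. The lower order terms and the mode are as described at the end of Theorem 1.1.*

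The proof occupies Sections 4.1–4.4. Let $S_k(x)=\sin(k\pi x)$ and $\nu_k=4h^{-2}\sin^2(k\pi h/2)$, so that $-D^2S_k=\nu_kS_k$.

It suffices to treat $n\in\{2,3\}$ and to obtain a rate at most $K^2-\varepsilon K^2$. For larger $n$ we multiply the mode by $S_1(x_4)\cdots S_1(x_n)$, which raises the rate by a bounded amount. When $n=2$, all factors depending on $x_3$ are omitted.

The symbol $o(\cdot)$ refers to $h\to0$, uniformly in the indices and in $\varepsilon,\rho,K$. A quantity is *negligible* if it is $O(h^j)$ for every $j$. From (4.1),
$$\varepsilon K\ge h^{-\beta},\qquad\rho K\sqrt\varepsilon\to\infty,\qquad h/\rho\to0. \tag{4.2}$$

### 4.1. A layered coefficient and its separated solutions

Let $Y_1,Y_2,X_0$ be the first points of $h\mathbb Z$ that are at least $b$, $b+\delta/8$ and $b+5\delta/8$, respectively. Let $A_0$ be a large absolute constant, to be fixed below.

Consider $-\mathcal A$, with $\gamma_2=\gamma^\flat$ and Dirichlet conditions, on the two boxes $\{x_1<Y_2\}$ and $\{x_1>1-Y_2\}$. It has at most $N^n$ eigenvalues in total. We can therefore choose
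$$\mu\in\big[(1-A_0\varepsilon)K^2,\ (1-A_0\varepsilon)K^2+1\big]$$
at distance at least $h^n/4$ from all of them. Put $\mu'=\mu-(n-2)\nu_1$ and
$$\Lambda_m=K^2(1+\varepsilon/2)^m,\qquad q_m=\Lambda_m-\mu\ge\tfrac12A_0\varepsilon\Lambda_m,\qquad X_m=X_0+m\rho.$$
Let $M$ be the first even integer with $h^2\Lambda_M\ge1/4$. Then $h^2\Lambda_M\le1/3$ and
$$M\le2+5\varepsilon^{-1}\log\frac1{hK}.$$
By (4.1), $X_M<b+\delta-2h$.

Let $P(\xi)=4\min\{\xi,1-\xi\}$ on $[0,1]$, and $P=0$ elsewhere. For a parameter $\tau\in[0,2]$, define
$$g(x)=1-\tau A_0\varepsilon P\Big(\frac{4(x-b)}\delta-1\Big)+\varepsilon\sum_{m=0}^{M-1}(-1)^mP\Big(\frac{x-X_m}\rho\Big).$$
Thus $g$ has a shallow well on $[b+\delta/4,b+\delta/2]$, followed by $M$ bumps of alternating sign. From now on $\mathcal L=\partial_t+\mathcal A+\mu$, where $\mathcal A$ has the coefficient
$$\gamma_2=\gamma^\flat+(g(x_1)-1)+(g(1-x_1)-1).$$

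For $0<q\le h^{-2}$, let $p(q)=2h^{-1}\operatorname{arsinh}(h\sqrt q/2)$. Then $e^{-p(q)x}$ solves $D^2f=qf$, and
$$p(q)\asymp\sqrt q,\qquad\frac1{3\sqrt q}\le p'(q)\le\frac1{2\sqrt q},\qquad|p''(q)|\le C\,\frac{p'(q)}q.$$
Set $\kappa_m=p(q_m)$ and $\Delta_m=\varepsilon\Lambda_mp'(q_m)$. We have $\varepsilon K/3\le\Delta_m\le C\kappa_m$ and
$$p(q_m+\varepsilon\Lambda_m\xi)=\kappa_m+\Delta_m\big(\xi+O(1/A_0)\big)\qquad\text{for }|\xi|\le3. \tag{4.3}$$

We need frequencies whose sines do not vanish on the mesh. If $N+1$ has $j$ distinct prime factors, inclusion–exclusion shows that an interval of length $L$ contains at least $2^{-j}L-2^j$ integers coprime to $N+1$. The divisor bound gives $4^j=h^{-o(1)}$. Since $k\mapsto\sqrt{\nu_k}$ is $\pi$-Lipschitz, (4.2) allows us to choose $k_m\in[1,N]$, coprime to $N+1$, with
$$\nu_{k_m}=\Lambda_m+o(\varepsilon\Lambda_m).$$
For $k\in\{1,k_0,\dots,k_M\}$ and $0<x<1$, coprimality gives
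$$|S_k(x)|\ge2h\ \text{ if }x\in h\mathbb Z,\qquad|DS_k(x)|\ge2h\ \text{ if }x\in h(\mathbb Z+\tfrac12),\ x\ne\tfrac12. \tag{4.4}$$
For the second bound, note that $DS_k=\sqrt{\nu_k}\cos(k\pi x)$. At $x=(j+\frac12)h$ the cosine is either zero or at least $h$ in modulus. It can vanish only if $N+1$ divides $2j+1$, that is, at $x=1/2$.

For $0\le m\le M$, define $\Psi_m$ by the following table, where $f_m$ solves $D^2f_m=Q_mf_m$.

| Case | $\Psi_m$ | $Q_m$ | Approximate ratio $\zeta_m$ |
|---|---|---|---|
| $m$ even | $f_m(x_1)S_{k_m}(x_2)S_1(x_3)$ | $\nu_{k_m}g-\mu'$ | $e^{hp(\Lambda_mg-\mu)}$ |
| $m$ odd, $n=3$ | $f_m(x_1)S_1(x_2)S_{k_m}(x_3)$ | $\nu_1g+\nu_{k_m}-\mu$ | $e^{h\kappa_m}$ |
| $m$ odd, $n=2$ | $\operatorname{Re}\big(f_m(x_1)e^{-i\omega_mt}\big)S_1(x_2)$ | $\nu_1g-\mu+i\omega_m$ | $e^{h\kappa_m+i\vartheta_m}$ |

The last column is used only on $[X_0,1]$. In the last row, $\vartheta_m\in(0,\pi/2)$ and $\omega_m$ are defined by
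$$\cos\vartheta_m=\frac{1-h^2\mu/2}{\cosh(h\kappa_m)},\qquad\omega_m=2h^{-2}\sinh(h\kappa_m)\sin\vartheta_m.$$
This choice gives $\zeta_m+\zeta_m^{-1}=2+h^2(-\mu+i\omega_m)$. In every case, $\mathcal L\Psi_m=0$ for $b<x_1\le1/2$.

For $m<M$ we require $f_m(1-h)=\zeta_m(1)f_m(1)\neq0$. For $m=M$ we require $f_M$ to be a nonzero multiple of $e^{-p_*x}$ on $[X_M,1]$, where $p_*=p(\nu_{k_M}-\mu')$. Since $hK\le1/4$,
$$p_*=\kappa_M+o(\Delta_M),\qquad 2/5\le hp_*\le1. \tag{4.5}$$
The functions $f_m$ are taken real except in the last row of the table.

### 4.2. Exchange of dominance

The following lemma is proved in Appendix C.

**Lemma 4.2.** *Let $0<\kappa h\le1$. Suppose that, on an interval of $h\mathbb Z$,*
$$|\zeta|\ge1+\kappa h/2,\qquad|\zeta(x)+\zeta(x+h)^{-1}-2-h^2Q(x)|\le\eta_0\le(\kappa h)^2/6.$$
*Let $D^2f=Qf$ and $R(x)=f(x-h)/f(x)$. If $|R-\zeta|\le3\eta_0/(\kappa h)$ at the right endpoint, then this bound and $|R|\ge1$ hold throughout the interval.*

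We apply it to $f_m$ on $[X_0,1]$, with $\kappa=\kappa_m$ and $\eta_0=o(h^2\varepsilon\Lambda_m)$. For odd $m$, the hypotheses follow directly from the table. For even $m$, we also use
$$|\zeta_m(x+h)^{-1}-\zeta_m(x)^{-1}|\le\frac{Ch^2\varepsilon\Lambda_m}{\rho\kappa_m},$$
together with $\rho\kappa_m\to\infty$, which follows from (4.2). For $m=M$, the endpoint condition follows from (4.5). The ratios $R_m(x)=f_m(x-h)/f_m(x)$ therefore satisfy
$$R_m=\zeta_m+o(h\Delta_m),\qquad1\le|R_m|\le C\qquad\text{on }[X_0,1]. \tag{4.6}$$

On $[X_m,X_{m+1}]$, write $P$ for $P((x-X_m)/\rho)$. The decay rates $h^{-1}\log|\zeta_m|$ and $h^{-1}\log|\zeta_{m+1}|$ both have the form (4.3). If $m$ is even, the two values of $\xi$ are $P$ and $1/2$. If $m$ is odd, they are $0$ and $1/2-P-\varepsilon P/2$. In both cases,
$$h^{-1}\log|R_m/R_{m+1}|=\Delta_m\big(P-\tfrac12+O(1/A_0)+o(1)\big).$$
The mean of $P$ over the nodes of $(X_m,X_{m+1}]$ is $1+o(1)$. We fix $A_0$ large and sum over these nodes to obtain
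$$\log\Big|\frac{f_{m+1}}{f_m}\Big|(X_{m+1})-\log\Big|\frac{f_{m+1}}{f_m}\Big|(X_m)\ge\frac{\rho\Delta_m}4\ge\frac{K\varepsilon\rho}{12}.$$
So the solution of higher frequency is the one that decays more slowly across the cell.

Let $\epsilon_h=e^{-K\varepsilon\rho/24}$, which is negligible by (4.1). Multiplying the $f_m$ successively by real constants, we arrange that
$$|f_{m+1}(X_m)|\le\epsilon_h|f_m(X_m)|,\qquad|f_m(X_{m+1})|\le\epsilon_h|f_{m+1}(X_{m+1})|. \tag{4.7}$$
A common factor then makes $f_M=e^{-p_*(x-x_1^*)}$ on $[X_M,1]$. None of these choices depends on $\tau$.

### 4.3. The two ends of the chain

We first choose $\tau$ so that $f_0(Y_1)=0$. We may take $f_0>0$ on $[X_0-h,1]$. Note that
$$Q_0=K^2\big(g-1+A_0\varepsilon+o(\varepsilon)\big).$$
For $\tau=0$ we have $Q_0>0$ to the left of $X_0$, so $f_0>0$ on $[Y_1,X_0]$.

For $\tau=2$ we have $Q_0\le-\varepsilon K^2$ on an interval of length $\delta/8$. If $f_0$ were positive there, testing its equation against the first discrete Dirichlet sine of that interval would give $\varepsilon K^2\le C/\delta^2$. This contradicts (4.2).

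Take the first $\tau$ for which $f_0$ has a zero at a node of $[Y_1,X_0]$. A nontrivial nonnegative solution cannot vanish at an interior node, since both neighbouring values would then vanish. Hence $f_0(Y_1)=0$. On $[Y_1,Y_2]$, the function $f_0$ is a hyperbolic sine of rate at least $c\sqrt\varepsilon K$. It follows that $f_0(Y_1+h)/f_0(Y_2)$ is negligible.

If $b=0$, put $W=0$. Otherwise $n=3$, and we solve the Dirichlet problem
$$(\mathcal A+\mu)W=-h^{-2}\Psi_0(Y_1+h,x_2,x_3)\,\mathbf 1_{\{x_1=Y_1\}}\quad\text{in }\{x_1<Y_2\},$$
extending $W$ by zero. By the choice of $\mu$, we have $|W|\le h^{-7}|f_0(Y_1+h)|$. Thus $W/f_0(Y_2)$ is negligible. The function $\mathbf 1_{\{x_1>Y_1\}}\Psi_0+W$ is annihilated by $\mathcal L$ for $x_1<Y_2$.

At the other end the frequency is comparable to $1/h$, and we use a property specific to the lattice. Its proof is in Appendix C.

**Lemma 4.3.** *There is $r_0=r_0(d)\in(0,d/6]$ such that, for small $h$, some mesh function $V(x_1,x_2)$ on $[0,1]^2$ has the following properties. It vanishes for $x_2\in\{0,1\}$, solves $(D_1^2+D_2^2+\mu')V=0$, satisfies $|V|\le e^{d/(10h)}$, and*
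$$V=2\cosh\big(p_*(x_1-x_1^*)\big)S_{k_M}(x_2)\qquad\text{for }|x_1-x_1^*|<r_0,\ |x_2-x_2^*|<r_0.$$

We now define
$$\Psi=\begin{cases}\mathbf 1_{\{x_1>Y_1\}}\Psi_0+W,&x_1<X_0,\\ \Psi_m+\Psi_{m+1},&X_m\le x_1<X_{m+1},\quad 0\le m<M,\\ \big[2\cosh(p_*(x_1-x_1^*))S_{k_M}(x_2)-V\big]S_1(x_3),&X_M\le x_1\le1-X_M.\end{cases}$$
For $x_1>1-X_M$, we use the first two lines with $1-x_1$ in place of $x_1$, compute $W$ in the right-hand box, and multiply by $e^{p_*(1-2x_1^*)}$. This factor turns the reflected $f_M$ into $e^{p_*(x_1-x_1^*)}$.

The function $\Psi$ satisfies the Dirichlet conditions. By Lemma 4.3 it vanishes on $G_0\cap\mathcal M$.

### 4.4. Removing the defect

We describe the left side, since the right side is treated in the same way. The defect $\mathcal L\Psi$ is supported on the layers $x_1=X$ with $X\in\{X_m-h,X_m\}$ and $0\le m\le M$. If $b>0$, there is also the layer $X=Y_2$, to which we assign $m=0$.

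On such a layer and its two neighbours, $(\Psi-\Psi_m)/|f_m(X)|$ is negligible. This follows from (4.6), (4.7) and the bound on $W$. At $X_M$ we also use $|V|\le e^{d/(10h)}$ and $f_M(X_M)\ge e^{d/(5h)}$. Since $\mathcal L\Psi_m=0$ and all time frequencies are $O(h^{-2})$, the quotient $\mathcal L\Psi/|f_m(X)|$ is negligible on the layer as well.

*The case $n=3$.* Consider a mesh line in the direction $e_2$ within the layer. Solve $D_2F=-\mathcal L\Psi$ along it, with $F=0$ on one edge whose midpoint is nearest to $x_2=1/2$. Then $|F|\le\max|\mathcal L\Psi|$ on that line. On all its other edges, (4.4) gives
$$|D_2\Psi|\ge h^2|f_m(X)|.$$
Add the negligible quantity $F/D_2\Psi$ to $\gamma_2$ on those edges. This changes the equation only on that line and cancels the defect there. After doing so on every such line, $\Psi$ is an exact eigenfunction with eigenvalue $\mu$.

Extend the corrections to $\overline G$ by cones of radius $h/2$ centred at the edge midpoints. The resulting function has negligible Lipschitz norm and is supported in the two prescribed slabs.

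*The case $n=2$.* We claim that on each defective layer
$$|\Psi|+|A_1D_1\Psi|\ge ch^2|f_m(X)|. \tag{4.8}$$
It suffices to prove this for $\Psi_m$. For even $m$ it follows from (4.4).

For odd $m$, put $F=f_m(X)e^{-i\omega_mt}$. Then $\Psi_m=(\operatorname{Re}F)S_1$ and $A_1D_1\Psi_m=\operatorname{Re}(\Xi F)S_1$, where
$$\Xi=\frac{R_m(X+h)^{-1}-R_m(X)}{2h}=-\frac{\sinh(h\kappa_m+i\vartheta_m)}h+o(\kappa_m).$$
The definition of $\vartheta_m$ gives $\cosh(h\kappa_m)\sin\vartheta_m\ge\sinh(h\kappa_m)$. Hence $|\operatorname{Im}\Xi|\ge1$, while $|\Xi|\le C/h$. It follows that
$$|F|\le Ch^{-1}\big(|\operatorname{Re}F|+|\operatorname{Re}(\Xi F)|\big),$$
and (4.4) gives (4.8).

On the defective layers, set
$$(a_{11},a_2)=\frac{\mathcal L\Psi}{\Psi^2+(A_1D_1\Psi)^2}\,\big(A_1D_1\Psi,\,-\Psi\big).$$
Set these coefficients to zero elsewhere, and take $a_{12}=0$. They are negligible, and $(e^{\mu t}\Psi,0)$ solves (1.3).

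The time-dependent terms of $\Psi$ on the left are bounded by $\epsilon_h|f_0(X_0)|$, by (4.6) and (4.7). On the other hand, $|\Psi|\ge h|f_0(X_0)|$ on the layer $X_0$. The same comparison holds on the right. Therefore $\Psi(0)\neq0$ and $\|\Psi(t)\|\le2\|\Psi(0)\|$.

In both cases, $\Theta$ is $g(x_1)+g(1-x_1)-2$ plus a function of negligible Lipschitz norm. The required bounds hold with $B_0=4A_0+5$. This proves Proposition 4.1. ∎

### 4.5. Proof of Theorem 1.1

*(a)* Choose $\rho\in h\mathbb N$ with $\frac12h^{1/16}\le\rho\le h^{1/16}$, and put $\varepsilon=\rho\ell(\rho)/(4B_0)$. Admissibility gives $\ell(\rho)\ge\ell(h)/256$ and $\ell(r)=O(\log^2(e/r))$. Thus $\varepsilon\le h^{1/32}$ for small $h$, and $\varepsilon/(20\rho)\ge c_0\ell(h)$ with an absolute $c_0>0$. Take
$$K=\max\{h^{-1}e^{-c_0\delta\ell(h)},\,h^{-1/4}\}. \tag{4.9}$$
Then $K\varepsilon\rho\ge ch^{-1/8}$, so (4.1) holds for small $h$ provided $c_0\delta\ell(h)\ge\log4$. For $|x-x'|\le r\le1$, the function given by Proposition 4.1 satisfies
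$$|\Theta(x)-\Theta(x')|\le\tfrac12\ell(\rho)\min\{r,\rho\}\le\tfrac12r\ell(r). \tag{4.10}$$
Taking $b=0$, $\delta=d/2$ and $\gamma^\flat=1$ proves (a), with $c_*=c_0d$ and $\ell_*=2\log4/(c_0d)$.

*(b)* Keep $b=0$, $\delta=d/2$ and $\gamma^\flat=1$. Let $L=\log(1/h)$ and $\varepsilon=h^\alpha/B_0$. Choose $\rho\in h\mathbb N$ between $\delta\varepsilon/(40L)$ and $\delta\varepsilon/(20L)$, and put
$$K=\frac{L^2}{\varepsilon\rho}\asymp h^{-2\alpha}L^3.$$
Since $0<\alpha<1/2$, we have $1\le K\le1/(4h)$ for small $h$. Thus (4.1) holds, and $K^2\le Ch^{-4\alpha}L^6$.

*(c)* We place successive constructions in disjoint slabs, as Castro and Zuazua [3] do for waves. Suppose that $h_i$, $\Theta_i$ and the intervals $(b_i,b_i+\delta_i)$ have been chosen for $i<j$. Choose $(b_j,b_j+\delta_j)$ to the right of these intervals, with $b_j+\delta_j<d/2$, and containing no multiple of $h_1,\dots,h_{j-1}$.

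Apply Proposition 4.1 on this interval, with $\gamma^\flat=1+\sum_{i<j}\Theta_i$ and the parameters of (a). Take $h_j<1/j$ so small that $|\Theta_j|\le1/2$ and
$$c_0\delta_j\ell(h_j)\ge\max\{\log4,\tilde\ell(h_j)\}.$$

Let $\gamma_2=1+\sum_j\Theta_j$. At each point at most one term is nonzero. By (4.10), $\gamma_2$ therefore has modulus $r\ell(r)$. The scheme with mesh size $h_j$ samples $\gamma_2$ only where $x_1\in h_j\mathbb Z$, and all later terms vanish there. The eigenfunction constructed at step $j$ is thus an exact eigenfunction for $\gamma_2$, and (4.9) bounds its eigenvalue. ∎

## 5. Concluding remarks

In Theorem 1.2, an error of size $\eta$ in the diffusion coefficients acts like a mesh of size $\eta^2$. A modulus $r\ell(r)$ lowers the usable frequency by a factor exponential in $\ell(h)$. Theorem 1.1 shows that both effects occur for small control regions. Since its modes vanish exactly on $G_0$, no increase in the cost of the controls can remove them.

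Three gaps remain. We have not matched the constants $c_*$ and $C_*$, nor removed the logarithmic factor in (b). For a single coefficient, (c) replaces $c_*\ell$ by an arbitrary function that is $o(\ell)$. Finally, the planar examples use time as a second frequency variable, so they do not settle the autonomous problem in dimension two.

## Appendix A. Estimates for the weight functions

We use the notation of Section 2. Write $\psi_i=\partial_i\psi$ and $m=\sum_ig_i\psi_i^2$.

**Lemma A.1.** *The following estimates hold, also when the left-hand sides are evaluated at a point shifted by $O(h)$:*
$$c_i=g_i+O(1/\lambda),\qquad\nabla c_i=O(\ell_s),$$
$$b_i=\sigma g_i\psi_i+O(\sigma/\lambda),\qquad\partial_jb_i=\lambda\sigma g_i\psi_i\psi_j+O(\ell_s\sigma),\qquad\nabla^2b_i=O(\sigma^2),$$
$$q=\sigma^2m+O(\sigma^2/\lambda),\qquad\partial_jq=2\lambda\sigma^2m\psi_j+O(\ell_s\sigma^2).$$
*In particular, derivatives may be replaced by differences.*

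*Proof.* The function $D_i\Phi$ is an average of $\partial_i\Phi=\sigma\psi_i$ over a segment of length $h$. By (2.3), $h\lambda^2\le h\sigma\le1/\lambda$. Therefore
$$D_i\Phi=\sigma\psi_i+O(1),\qquad\partial_jD_i\Phi=\lambda\sigma\psi_i\psi_j+O(\sigma),\qquad\nabla^2D_i\Phi=O(\lambda^2\sigma).$$
Since $hD_i\Phi=O(1/\lambda)$, Taylor's formula gives the estimates for $c_i$, $b_i$ and $q$. Those for the first derivatives follow from (2.4) and
$$\partial_jc_i=h^2b_i\,\partial_jD_i\Phi+O(\ell_s),\qquad\partial_jb_i=c_i\,\partial_jD_i\Phi+O(\ell_s\sigma),$$
$$2h^{-2}\partial_j(c_i-g_i)=2b_i\,\partial_jD_i\Phi+O(\ell_s\sigma^2).$$
One more differentiation gives
$$|\nabla^2b_i|\le C(\ell_ss\sigma+\lambda^2\sigma+h^2\lambda^2\sigma^3)\le C\sigma^2.$$
A shift by $O(h)$ changes a main term of order $\lambda^a\sigma^b$ by $O(h\lambda^{a+1}\sigma^b)$. This is within the stated errors. ∎

## Appendix B. Proof of the cross-product estimate

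Put $\mathcal G=\sum_i\int\sigma|D_iw|^2$, $\mathcal H=\int\sigma^3w^2$ and $\mathcal E=\mathcal G+\mathcal H$. Summation by parts and the product rule give
$$\int cv\,N_j[b]v=\int b\,D_jc\;\tau_{+j}v\;\tau_{-j}v,\qquad D_iN_j[b]w=N_j[A_ib]D_iw+N_j[D_ib]A_iw. \tag{B.1}$$

**The second order term.** By (B.1),
$$\begin{aligned}2\sum_i\langle D_i(c_iD_iw),\mathcal Nw\rangle={}&-2\sum_{i,j}\int A_ib_j\,D_jc_i\;\tau_{+j}D_iw\;\tau_{-j}D_iw\\&+2\sum_{i,j}\int c_i\,D_iw\,(D_jD_ib_j)\,A_iw\\&+4\sum_{i,j}\int c_i\,D_iw\;A_j(D_ib_j\,A_iD_jw).\end{aligned}$$
By Lemma A.1, the first two sums are $O(\ell_s\mathcal E)$.

For the third, set $\beta_i=\sqrt\sigma\,g_i\psi_i$. Then $c_iD_ib_j=\lambda\beta_i\beta_j+O(\ell_s\sigma)$, even when the four factors are evaluated at different points within distance $O(h)$. The third sum is therefore
$$4\lambda\sum_{i,j}\int\beta_iD_iw\;A_iA_j(\beta_jD_jw)+O(\ell_s\mathcal E)=4\lambda\Big\|\sum_iA_i(\beta_iD_iw)\Big\|^2+O(\ell_s\mathcal E).$$

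**The zero order term.** The term $\theta'$ contributes nothing, because $\mathcal N$ is antisymmetric. We use (B.1), Lemma A.1 and the identity $\tau_{+j}w\,\tau_{-j}w=A_j(w^2)-\frac{h^2}2|D_jw|^2$. They give
$$2\langle qw,\mathcal Nw\rangle=4\lambda\int\sigma^3m^2w^2+O(\ell_s\mathcal E).$$
Consequently,
$$2\langle\mathcal Sw,\mathcal Nw\rangle\ge4\lambda\int\sigma^3m^2w^2-C\ell_s\mathcal E. \tag{B.2}$$

**A multiplier.** Choose $\chi\in C_c^\infty(G_2;[0,1])$ equal to $1$ on $G_1$, and put $\xi=\lambda\sigma(m+\chi)$. Then $\xi\asymp\lambda\sigma$ and $|\nabla\xi|\le C\lambda^2\sigma\le C\sigma^2$. Summation by parts gives
$$\begin{aligned}-2\langle\mathcal Sw,\xi w\rangle&=2\sum_i\int c_iD_iw\,(A_i\xi\,D_iw+D_i\xi\,A_iw)-2\int(q+\theta')\xi w^2\\&\ge c\lambda\mathcal G-2\lambda\int\sigma^3m(m+\chi)w^2-C\mathcal E.\end{aligned}$$
The left-hand side is at most $\|\mathcal Sw\|^2+C\mathcal H$. Also $\theta''\|w\|^2\le2\mathcal H$. Adding (B.2), we find that the left-hand side in Lemma 2.2 is at least
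$$c\lambda\mathcal G+2\lambda\int\sigma^3m(m-\chi)w^2-C\ell_s\mathcal E.$$
The function $m(m-\chi)$ is bounded, and outside $G_2$ it equals $m^2\ge c$. The last expression is thus at least
$$(c\lambda-C\ell_s)\mathcal E-C\lambda\int_{G_2}\sigma^3w^2.$$
Since $\lambda=C_0\ell_s$, Lemma 2.2 follows for large $C_0$. ∎

## Appendix C. Proofs of the auxiliary results of Section 4

### C.1. Proof of Lemma 4.2

The equation reads $R(x)=2+h^2Q(x)-R(x+h)^{-1}$. Suppose the bound holds at $x+h$. Since $3\eta_0/(\kappa h)\le\kappa h/2$, we have $|R(x+h)|\ge1$. Thus $f(x)\ne0$, and
$$|R(x)-\zeta(x)|\le\eta_0+\frac{|R(x+h)-\zeta(x+h)|}{|R(x+h)\zeta(x+h)|}\le\eta_0+\frac{3\eta_0}{\kappa h(1+\kappa h/2)}\le\frac{3\eta_0}{\kappa h}.$$
The last step uses $\kappa h\le1$. The lemma follows by induction from right to left. ∎

### C.2. Proof of Lemma 4.3

Constants here depend only on $d$. Let $\xi_1<\dots<\xi_J$ be the nodes with $|\xi_j-x_2^*|\le3r_0$. For small $h$ we have $5r_0/h\le J\le7r_0/h$. Since $r_0\le d/6$,
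$$\sin\pi\xi_j\ge d,\qquad|\cos\pi\xi_i-\cos\pi\xi_j|\ge dh|i-j|.$$
The span of $S_1,\dots,S_J$ consists of the products of $\sin\pi x$ with polynomials of degree less than $J$ in $\cos\pi x$. Lagrange interpolation gives $\Pi=\sum_{k\le J}\alpha_kS_k$ with $\Pi(\xi_j)=S_{k_M}(\xi_j)$ for all $j$, and
$$\sup|\Pi|\le\frac1d\sum_{j=1}^J\frac{(2/(dh))^{J-1}}{(j-1)!\,(J-j)!}=\frac{(4/(dh))^{J-1}}{d\,(J-1)!}\le(C/r_0)^J.$$
In particular, $|\alpha_k|\le2(C/r_0)^J$.

Let $\varphi_k$ solve $D^2\varphi_k=(\nu_k-\mu')\varphi_k$ and agree with $2\cosh(p_*(x-x_1^*))$ at two consecutive nodes enclosing $x_1^*$. By (4.5), these two values are bounded. The fundamental solutions of the recurrence have the form $\sinh(j\vartheta)/\sinh\vartheta$, where $\cosh\vartheta=1+h^2(\nu_k-\mu')/2$. Since $0\le h^2\mu'\le1$, we have $|\operatorname{Re}\vartheta|\le\pi hk$. Hence $|\varphi_k|\le Ch^{-1}e^{\pi J}$ on $[0,1]$.

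Set
$$V=\sum_{k\le J}\alpha_k\varphi_k(x_1)S_k(x_2).$$
It solves the required equation and vanishes for $x_2\in\{0,1\}$. For small $h$,
$$|V|\le\exp\big(Cr_0\log(1/r_0)/h\big).$$
Fix $r_0$ so that $Cr_0\log(1/r_0)\le d/10$.

The difference $V-2\cosh(p_*(x_1-x_1^*))S_{k_M}(x_2)$ solves the same five-point equation. It vanishes on two consecutive columns for $|x_2-x_2^*|\le3r_0$. The equation carries these zeros from one column to the next, in both directions, losing one node at each end per step. The difference therefore vanishes for $|x_1-x_1^*|<r_0$ and $|x_2-x_2^*|<r_0$. ∎
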